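\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\sectionprl}[1]{{\par\it #1.---}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathcal{I}^{\mathrm{drift}}}
\newcommand{\In}{\mathcal{I}^{\mathrm{noise}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Speed limit for information acquisition from mass, mean, and covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training makes the parameters of a model informative about the source of its data.
Kobayashi and Dechant bounded the growth of this Fisher information by a drift budget plus a noise budget.
Their derivation quotes the chain rule for Fisher information and the Fisher information of a multivariate Gaussian.
This Letter gives a short proof that needs neither.
The mass, mean, and covariance of the probability leaving each point are differentiated once, and yield, respectively, the information already stored, the drift budget, and the noise budget.
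The Cauchy--Schwarz inequality then gives the bound, with no remainder term, in both noise scalings and in matrix form.
\end{abstract}

\maketitle

\sectionprl{Introduction}
Random mini-batches turn stochastic gradient descent (SGD) into a noisy dynamical system, commonly modeled with Gaussian increments~\cite{Li2017,Mandt2017}.
For such systems, speed limits restrict how quickly a probability distribution can change~\cite{Shiraishi2018,Ito2020}.
Kobayashi and Dechant~\cite{KD} obtained a limit of this kind for learning.
If the data depend on a parameter $z$ and the trainable parameters $\theta$ have density $p_t(\theta|z)$, their result bounds the growth of the Fisher information
\begin{equation}\label{eq:F}
 \F_t\coloneqq\int\frac{[\partial_z p_t(\theta|z)]^2}{p_t(\theta|z)}\,\dd\theta
\end{equation}
in terms of the drift and the noise covariance.

Their derivation is brief because it imports two results.
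The first is the chain rule~\cite{Zamir1998}, applied to the forward and to the backward transition kernel.
It can be replaced by the extended convexity of Fisher information~\cite{Alipour2015}, whose proof applies the Cauchy--Schwarz inequality, expands a squared score, and cancels a cross term.
The second is the Slepian--Bangs formula for the Fisher information of a Gaussian~\cite{Slepian1954,Bangs1971}.
Its usual proofs differentiate a log-determinant and then use either Gaussian fourth moments or second derivatives of the likelihood; see, e.g., Refs.~\cite{Wadayama2026,Barfoot2019}.
In continuous time, Odajima and Dechant~\cite{OD} derived the drift bound from the Fokker--Planck equation, a calculation that does not address a finite SGD step.

Here I replace both imported results by one calculation that involves only first derivatives and moments up to second order.
Write the Fisher information of a density $q$ as $\int(\partial_zq)(\partial_z\log q)$.
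If $\log q$ is quadratic, this integral sees $\partial_zq$ only through the changes in mass, mean, and covariance.
For the \emph{unnormalized} Gaussian that leaves a given point during one step, these three quantities are given by the definition of the dynamics, so no Gaussian integral remains to be evaluated.

The underlying ideas are classical.
Pairing changes of coefficients with changes of moments is the dual-coordinate form of the Fisher metric of an exponential family~\cite{Amari2000}, and formulas of this form also appear for quantum Gaussian states~\cite{Monras2013,Jiang2014}.
The Cauchy--Schwarz step is the usual one behind convexity and data processing~\cite{Cohen1968,Alipour2015}.
My contribution is to combine them so that all three terms of the speed limit come from a single identity.

\sectionprl{Gaussian learning dynamics}
Let $a(\theta)\in\mathbb{R}^d$ be the mean of the negative mini-batch gradient and $D(\theta)$ its positive definite covariance.
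Both depend on $z$, which ranges over an open interval, and a prime denotes $\partial_z$.
Reference~\cite{KD} models SGD by
\begin{equation}\label{eq:sde}
 \dd\theta_t=a(\theta_t)\,\dd t+\sqrt{\chi D(\theta_t)}\,\dd W_t
\end{equation}
and takes the transition from $\theta_t=x$ to $\theta_{t+\varepsilon}=y$ to be Gaussian, with mean and covariance
\begin{equation}\label{eq:muC}
 \mu=x+\varepsilon a(x),\qquad C=\chi\varepsilon D(x).
\end{equation}
I use the same transition.
With $p(x)\coloneqq p_t(x|z)$, which need not be Gaussian, one step reads
\begin{equation}\label{eq:step}
 p_{t+\varepsilon}(y|z)=\int q\,\dd x,\qquad
 q\coloneqq p(x)\,\mathcal{N}(y|\mu,C).
\end{equation}

The Fisher-information flow is
\begin{equation}\label{eq:flow}
 \mathcal{J}_t\coloneqq
 \begin{cases}
  \F_{t+\varepsilon}-\F_t, & \chi=\varepsilon,\\[1mm]
  \displaystyle\lim_{\varepsilon\to0}(\F_{t+\varepsilon}-\F_t)/\varepsilon, & \chi=1,
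 \end{cases}
\end{equation}
in the SGD scaling and the diffusion scaling, respectively.
The End Matter compares the step~\eqref{eq:step} with exact integration of Eq.~\eqref{eq:sde}.

Assume that $p$, $a$, and $D$ are differentiable in $z$, that $\F_t<\infty$, and that $p_{t+\varepsilon}'=\int q'\,\dd x$.
The last condition says that the score of the backward kernel has zero mean, so the chain rule in Ref.~\cite{KD} presupposes it as well.

\sectionprl{Speed limit from three moments}
For all $\chi,\varepsilon>0$,
\begin{equation}\label{eq:main}
 \frac{\chi}{\varepsilon}\,(\F_{t+\varepsilon}-\F_t)\le\Id_t+\In_t,
\end{equation}
where, with $\langle\cdot\rangle_t$ the average over $p_t$,
\begin{subequations}\label{eq:budgets}
\begin{align}
 \Id_t&\coloneqq\big\langle (a')^\top D^{-1}a'\big\rangle_t,\\
 \In_t&\coloneqq\frac{\chi}{2\varepsilon}
 \big\langle\|D^{-1/2}D'D^{-1/2}\|_{\mathrm F}^2\big\rangle_t .
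\end{align}
\end{subequations}
Setting $\chi=\varepsilon$, or setting $\chi=1$ and letting $\varepsilon\to0$ on both sides, gives the speed limit $\mathcal{J}_t\le\Id_t+\In_t$, which is Eq.~(4) of Ref.~\cite{KD}.

To prove Eq.~\eqref{eq:main}, fix $x$ with $p(x)>0$.
(Where $p$ vanishes it is minimal in $z$, so $q=q'=0$ and the point contributes nothing.)
Put $u\coloneqq y-\mu$ and $V\coloneqq uu^\top-C$.
As a function of $y$, $q$ has mass $p$, mean $\mu$, and covariance $C$, that is,
\begin{equation}\label{eq:moments}
 \int q\,(1,\,u,\,V)\,\dd y=(p,\,0,\,0).
\end{equation}
Differentiate in $z$, as the Gaussian tails permit.
Since $u'=-\mu'$ and $V'$ equals $-C'$ plus terms linear in $u$,
\begin{equation}\label{eq:response}
 \int q'\,(1,\,u,\,V)\,\dd y=(p',\,p\mu',\,pC').
\end{equation}
Next, $\log q$ equals $-\frac12u^\top C^{-1}u$ up to a term independent of $y$.
Hence
\begin{equation}\label{eq:score}
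 \frac{q'}{q}=c+(\mu')^\top C^{-1}u+\frac12\Tr\big[C^{-1}C'C^{-1}V\big]
\end{equation}
for some $c$ independent of $y$.
Integrating Eq.~\eqref{eq:score} against $q$ gives $c=p'/p$, by Eq.~\eqref{eq:moments}.
Integrating it against $q'$ gives, by Eq.~\eqref{eq:response},
\begin{equation}\label{eq:identity}
\begin{aligned}
 \int\frac{(q')^2}{q}\,\dd y
 &=\frac{(p')^2}{p}+p\,(\mu')^\top C^{-1}\mu'\\
 &\quad+\frac{p}{2}\Tr\big[(C^{-1}C')^2\big].
\end{aligned}
\end{equation}
Finally, the Cauchy--Schwarz inequality in $x$ gives
\begin{equation}\label{eq:CS}
 \F_{t+\varepsilon}
 =\int\frac{\big(\int q'\,\dd x\big)^2}{\int q\,\dd x}\,\dd y
 \le\iint\frac{(q')^2}{q}\,\dd x\,\dd y .
\end{equation}
The last integrand is non-negative, so the right-hand side is the $x$ integral of Eq.~\eqref{eq:identity}.
With $\mu'=\varepsilon a'$ and $C=\chi\varepsilon D$, the three terms integrate to $\F_t$, $(\varepsilon/\chi)\Id_t$, and $(\varepsilon/\chi)\In_t$.
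This proves Eq.~\eqref{eq:main}.\hfill$\square$

For a vector parameter $Z$, apply Eq.~\eqref{eq:main} along the line $Z+zv$ at $z=0$.
Both sides are quadratic forms in the arbitrary vector $v$, so the matrix version holds in the positive semidefinite order.
Its trace is the bound for $\langle|\nabla_Z\log p_t|^2\rangle_t$.

Equation~\eqref{eq:identity} puts the stored information on the same footing as the two budgets.
The parameter $z$ can affect how much probability leaves a point, where it lands on average, and how widely it spreads.
Each effect contributes one term.

\sectionprl{Linear target}
The only inequality used was Eq.~\eqref{eq:CS}.
For finite budgets, the bound is therefore attained exactly when $q'/q$ is almost surely a function of $y$ alone.
This criterion explains the tightness found in Ref.~\cite{KD} for linear regression near convergence.
There $d=1$, $a=-H(\theta-z)$, $D$ is constant, and $\theta_0$ is Gaussian with variance $\Sigma_0$ and a law independent of $z$.

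Let $\kappa\coloneqq1-\varepsilon H\in(0,1)$ and $\Sigma_\infty\coloneqq C/(1-\kappa^2)$.
After $k$ steps the density is Gaussian, with mean $m_k$ and variance $\Sigma_k$ satisfying
\begin{equation}
 m_k'=1-\kappa^k,\qquad
 \Sigma_k=\kappa^{2k}\Sigma_0+(1-\kappa^{2k})\Sigma_\infty .
\end{equation}
Equation~\eqref{eq:score} is then affine in $x$, with slope $m_k'/\Sigma_k-\kappa(1-\kappa)/C$.
The slope vanishes, and the next step saturates the bound, if and only if
\begin{equation}
 (\kappa^{-k}-1)(\kappa^{-k-1}-1)=\Sigma_0/\Sigma_\infty .
\end{equation}
As $\varepsilon\to0$ at fixed $\chi$ and $t=k\varepsilon$, this becomes $t=H^{-1}\ln\big(1+\sqrt{\Sigma_0/\Sigma_\infty}\big)$, the peak time that Ref.~\cite{KD} finds by maximizing the flow.

\sectionprl{Discussion}
The speed limit of Kobayashi and Dechant follows from differentiating the moment conditions~\eqref{eq:moments} and applying the Cauchy--Schwarz inequality once.
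No backward kernel or conditional Fisher information is introduced.
The square of the score is never expanded, so there are no cross terms and no third or fourth moments.
The derivative of the Gaussian determinant is absorbed into $c$ and never computed.

The same calculation applies whenever $\log q$ is a linear combination of a fixed finite set of functions of $y$.
It may therefore be useful for other exponential-family models of gradient noise, where the budgets can again be read off from the response of the corresponding moments.

\section*{End Matter}
The proof above, like that of Ref.~\cite{KD}, uses the Gaussian step~\eqref{eq:step}.
The two remarks below are not needed for it.
They describe what happens if Eq.~\eqref{eq:sde} is integrated exactly instead.

\sectionprl{Exact integration in the diffusion scaling}
For $\chi=1$, nothing changes.
Suppose that the coefficients are smooth, and that the densities are smooth, positive, and decay fast enough to differentiate under the integral and to integrate by parts.
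With $s\coloneqq p_t'/p_t$, Eq.~\eqref{eq:F} gives
\begin{equation}\label{eq:dF}
 \mathcal{J}_t=\int\big(2s\,\partial_tp_t'-s^2\,\partial_tp_t\big)\,\dd\theta .
\end{equation}
The diffusion and the Gaussian step at $\varepsilon\to0$ share the generator $L=a\cdot\nabla+\frac12\sum_{ij}D_{ij}\partial_{\theta_i}\partial_{\theta_j}$.
They thus give the same $\partial_tp_t=L^\dagger p_t$ for every $z$, and hence the same flow~\eqref{eq:dF}.
The speed limit therefore holds for the exact diffusion.

This can be checked without discretization by the calculation of Ref.~\cite{OD}.
The noise budget diverges as $\varepsilon\to0$, making the bound trivial, unless $D'$ vanishes for all $\theta$ at the given $z$.
In that case $\partial_tp_t'=L^\dagger p_t'-\nabla\cdot(a'p_t)$, and
\begin{equation}
\begin{aligned}
 \mathcal{J}_t
 &=\big\langle 2a'\cdot\nabla s+2sLs-L(s^2)\big\rangle_t\\
 &=\big\langle 2a'\cdot\nabla s-(\nabla s)^\top D\,\nabla s\big\rangle_t\\
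 &=\Id_t-\big\langle|D^{-1/2}a'-D^{1/2}\nabla s|^2\big\rangle_t\le\Id_t .
\end{aligned}
\end{equation}

\sectionprl{Exact integration in the SGD scaling}
For $\chi=\varepsilon$, the Gaussian step is a necessary part of the statement, because the budgets are evaluated at the start of the step.
Take $d=1$, $D=1$, $a=1+z\theta$, and $\theta_0\sim\mathcal{N}(0,\varepsilon^2/8)$.
At $z=0$ and $t=0$, one has $\F_0=0$ and the budgets sum to $\varepsilon^2/8$.
The exact solution of Eq.~\eqref{eq:sde} at time $\varepsilon$ has variance $\Sigma=9\varepsilon^2/8$, and its mean $m$ obeys $m'=\varepsilon^2/2$.
The Cauchy--Schwarz inequality applied to $m'=\int(\theta-m)\,p_\varepsilon'\,\dd\theta$ gives
\begin{equation}
 \F_\varepsilon\ge\frac{(m')^2}{\Sigma}=\frac{2\varepsilon^2}{9}>\frac{\varepsilon^2}{8}.
\end{equation}
The remainder-free bound is thus a statement about the transition~\eqref{eq:step}, for which Eq.~\eqref{eq:main} establishes it at every step size.

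\end{document}
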